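\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rmc}{\mathrm{c}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Hypothesis Testing over Two and Three Hops without the Markov Condition: An Exact Rare-Event Tradeoff with No Single-Letter Form}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

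\begin{abstract}
When the observations form a Markov chain, testing against independence over a line network has a single-letter exponent and a strong converse. We study two explicit tests that violate the Markov condition. The first is a two-hop test against conditional independence with alphabets of sizes $2$, $4$ and $5$. The second is a three-hop test against independence. Both involve rare events with probabilities $p$ and $\eta$. We determine their optimal type-II exponents up to $o(p\eta)$, as $\eta\to0$ and then $p\to0$. The coefficient of $p\eta$ is the same for every type-I error level below one, and it is a piecewise linear function of the rates with infinitely many pieces. It follows that, even for these fixed alphabets, neither exponent is given by any formula with finitely many auxiliary random variables of bounded cardinality. The converse replaces single-letterization by the polynomial Freiman--Ruzsa theorem and an inequality for matroids.
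\end{abstract}

\section{Introduction}
Ahlswede and Csisz\'ar~\cite{ac} asked how well two joint distributions can be distinguished when one of the observed sequences reaches the detector over a rate-limited link. For testing against independence, they found a single-letter formula for the optimal type-II error exponent and proved that it does not depend on the permitted type-I error probability. Han~\cite{han} studied the problem with two separate encoders. Rahman and Wagner~\cite{rw} obtained a single-letter formula for testing against conditional independence over one link.

Salehkalaibar, Wigger and Wang~\cite{sww} considered a two-hop network, in which a transmitter observing $X^n$ talks to a relay observing $Y^n$, and the relay talks to a receiver observing $Z^n$. They solved testing against independence, and several instances of testing against conditional independence, under the Markov condition $X-Y-Z$. Cao, Zhou and Tan~\cite{czt} added a strong converse for testing against independence by combining a change of measure~\cite{tw} with reverse hypercontractivity~\cite{lhv}. Hamad, Wigger and Sarkiss~\cite{hws} extended it to any number of hops. These results rely on the Markov condition, which lets each hop be coded on its own. Without it, the relay must decide what to pass on from the message it receives. The same difficulty separates the inner and outer bounds for cascade source coding in~\cite{cse}. It is therefore natural to ask whether a single-letter formula exists for general sources, and what the answer looks like if it does not.

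This paper gives an example that can be solved exactly in a limit. The transmitter observes fair bits. The relay observes a mask for each bit and a sparse set of \emph{requested} positions. The receiver must test the masked bits at those positions, and it knows the other masked bits apart from rare erasures. The transmitter does not know the requests, and the relay does not know the erasures. Let $p$ and $\eta$ be the probabilities of a request and of an erasure. At rates $R_1$ and $R_2=sp$ with $0<s<1$, we show that the optimal exponent is $sp-p\eta(\Lambda(R_1,s)+o(1))$ as $\eta\to0$ and then $p\to0$, where
\begin{equation}\label{eq:Lambda}
\Lambda(R_1,s):=\max_{b\in\{0,1,2,\ldots\}}\big\{2bs-b(b+1)R_1\big\}.
\end{equation}
This holds for every type-I error level $\varepsilon<1$ (Theorem~\ref{thm:two}). The example is a test against conditional independence. With one more hop, the same function appears in a test against independence (Theorem~\ref{thm:three}). The function $\Lambda(\cdot,s)$ has a corner at $R_1=s/b$ for every positive integer $b$. No single-letter formula can produce infinitely many corners, even after limits are taken, so neither problem has one (Theorem~\ref{thm:no}).

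The meaning and the existence of single-letter characterizations are discussed by K\"orner~\cite{korner} and Li~\cite{lifo}. Negative results have been obtained from computability theory, for channels with memory~\cite{agarwal}, network coding~\cite{liund} and Gaussian networks~\cite{gauss}. The obstruction found here is of a different kind. The network and the alphabets are small and fixed, the limiting tradeoff has a closed form, and elementary codes attain it.

\subsubsection*{Notation}
Logarithms are base $2$, and $[n]=\{1,\ldots,n\}$. Binary vectors are added in $\F^n$. For a real vector $\sigma$ and $\cJ\subseteq[n]$, we write $\sigma(\cJ)=\sum_{j\in\cJ}\sigma_j$. For a subspace $\cV\subseteq\F^n$, the variable $\xi_\cV$ is uniform on $\cV$ and, given $\cV$, independent of everything else. In this notation a set $\cJ\subseteq[n]$ stands for the subspace of vectors supported on $\cJ$. The random variable $h(V|V')$ is $-\log P_{V|V'}(V|V')$, always computed under the null hypothesis. We write $\alpha_n\lesssim\beta_n$ if $\alpha_n\le\beta_n+o(n)$ with null probability tending to one. Terms $O(1)$ and $o(n)$ are deterministic and refer to $n\to\infty$ with all other parameters fixed.

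\section{Problem Formulation and Existing Results}
\subsection{Problem Formulation}
In a $K$-hop network, terminal $k\in\{0,\ldots,K\}$ observes $Y_k^n$. The tuples $(Y_{0,j},\ldots,Y_{K,j})$, $j\in[n]$, are i.i.d.\ on a finite alphabet, with law $P$ under $\mathrm H_0$ and law $Q$ under $\mathrm H_1$.

\begin{definition}
An $(n,N_1,\ldots,N_K)$-code consists of encoders
\[
M_1=f_1(Y_0^n),\qquad M_k=f_k(M_{k-1},Y_{k-1}^n),\quad 2\le k\le K,
\]
with $M_k\in[N_k]$, and a decoder that maps $(M_K,Y_K^n)$ to $\{\mathrm H_0,\mathrm H_1\}$.
\end{definition}

\begin{definition}
Fix rates $R_1,\ldots,R_K$ and $\varepsilon\in[0,1)$. An exponent $E$ is $\varepsilon$-achievable if some sequence of codes, with type-I and type-II error probabilities $\alpha_n$ and $\beta_n$, satisfies
\[
\limsup_{n\to\infty}\tfrac1n\log N_k\le R_k\ \text{ for all }k,\qquad
\limsup_{n\to\infty}\alpha_n\le\varepsilon,\qquad
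\liminf_{n\to\infty}-\tfrac1n\log\beta_n\ge E .
\]
The optimal exponent is the supremum of the $\varepsilon$-achievable exponents.
\end{definition}

We now define the two tests. Fix $p,\eta\in(0,1)$. Let $X,U,A,B$ be independent bits, where $X$ and $U$ are uniform, $\Pr\{A=1\}=p$ and $\Pr\{B=1\}=\eta$. Put
\begin{equation}\label{eq:source}
Y:=(A,U),\qquad
S:=\begin{cases}\mathsf r,&A=1,\\ \mathsf e,&A=0,\ B=1,\\ X+U,&A=B=0,\end{cases}
\qquad T:=A\cdot(X+U).
\end{equation}
Position $j$ is \emph{requested} if $S_j=\mathsf r$ and \emph{erased} if $S_j=\mathsf e$. The sets of such positions are denoted by $\cI$ and $\cE$.

\emph{The two-hop test.} The terminals observe $X$, $Y$ and $Z=(S,T)$, which take $2$, $4$ and $5$ values. The hypotheses are
\[
\mathrm H_0:\ P_{XYST},\qquad \mathrm H_1:\ P_{XYS}P_{T|S}.
\]
Thus, under $\mathrm H_1$, the bit $T$ at a requested position is replaced by a fresh fair bit. The optimal exponent is denoted by $\theta^{(2)}_\varepsilon(R_1,R_2)$.

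\emph{The three-hop test.} Let $L=(L(0),L(1))$ be a pair of independent uniform two-bit labels, independent of the variables above. The four terminals observe
\[
X,\qquad Y,\qquad (S,L),\qquad W:=(S,T,L(T)),
\]
which take $2$, $4$, $64$ and $20$ values. Under $\mathrm H_1$ the four observations are independent and have the same marginals as under $\mathrm H_0$. Note that $H(W)=H(S)+p+2$. The optimal exponent is denoted by $\theta^{(3)}_\varepsilon(R_1,R_2,R_3)$.

To state a negative result, we adopt a deliberately broad notion of formula.

\begin{definition}\label{def:formula}
A function of finitely many real variables has a \emph{finite-letter characterization} if its graph is described by a finite formula built from real variables, real constants, $+$, $\times$, $\exp$, $=$, $<$, logical connectives, and quantifiers over real variables.
\end{definition}

For fixed source alphabets, a joint law of the sources and finitely many auxiliary variables of bounded cardinality is a finite list of real numbers. Entropies, divergences, Markov conditions, closures, convex hulls, and any nesting of suprema and infima can all be written as in Definition~\ref{def:formula}. The definition therefore includes every single-letter expression with cardinality bounds, and its $k$-letter extension for each fixed $k$.

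\subsection{Existing Results}
For testing $P_{XYZ}$ against $P_XP_YP_Z$ over two hops with $X-Y-Z$, the optimal exponent at the receiver is
\begin{equation}\label{eq:markov}
\max_{\substack{V_1-X-Y\\ I(V_1;X)\le R_1}}I(V_1;Y)+\max_{\substack{V_2-Y-Z\\ I(V_2;Y)\le R_2}}I(V_2;Z)
\end{equation}
for every $\varepsilon\in[0,1)$~\cite{sww,czt}. For a Markov chain over $K$ hops there is one such term per hop~\cite{hws}.

Our proofs use Stein's lemma, the Efron--Stein inequality and the following three results. For $\F^n$-valued variables, the Ruzsa distance is $\mathrm d[V;V']=H(V+V')-\frac12H(V)-\frac12H(V')$, evaluated on independent copies.
\begin{itemize}
\item \emph{Polynomial Freiman--Ruzsa theorem} (Gowers, Green, Manners and Tao~\cite[Theorem~1.8]{ggmt}). For any $\F^n$-valued $V,V'$, there is a subspace $\cK$ with $\mathrm d[V;\xi_\cK]\le6\,\mathrm d[V;V']$.
\item \emph{Marton's inequality}~\cite{marton}. A law $\mu$ on $\{0,1\}^n$ and a product law $\nu$ can be coupled with expected Hamming distance at most $\sqrt{nD(\mu\|\nu)}$.
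\item \emph{Wilkie's theorem}~\cite{wilkie}. A subset of $\mathbb R$ described by a formula as in Definition~\ref{def:formula} is a finite union of points and intervals.
\end{itemize}

\section{Main Results}
\subsection{Testing Against Conditional Independence over Two Hops}
\begin{theorem}\label{thm:two}
For every $R_1>0$, $s\in(0,1)$ and $\varepsilon\in[0,1)$,
\begin{equation}\label{eq:two}
\lim_{p\to0}\limsup_{\eta\to0}\left|\frac{sp-\theta^{(2)}_\varepsilon(R_1,sp)}{p\eta}-\Lambda(R_1,s)\right|=0 .
\end{equation}
The same holds if $M_1$ is delivered to both the relay and the receiver, or to the receiver only.
\end{theorem}
The converse is proved in Section~\ref{sec:proof} and achievability in Appendix~\ref{app:ach}. The two variants are the networks of~\cite{zl} and~\cite{han}, with an observation at the detector. We make three remarks.

First, the corners of $\Lambda$ correspond to simple codes. The transmitter cuts a fraction $s$ of its sequence into blocks of length $b$ and sends one parity per block, so that $R_1=s/b$. The relay adds its masks and forwards the parities of the blocks that contain a request. Each forwarded parity contributes one bit of evidence, unless one of the other $b-1$ positions in its block is erased. The normalized loss is $s(b-1)=\Lambda(s/b,s)$. These are the basic locally repairable codes~\cite{gopalan}, for which average locality and joint repair were studied in~\cite{ska} and~\cite{rmv}. Our converse must also cover nonlinear encoders, approximate recovery, and messages that serve a linear number of requests jointly.

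Second, the limit does not depend on $\varepsilon$. This is a strong converse at order $p\eta$. As in~\cite{czt}, the proof truncates the law of the encoders' observations and leaves the channel to the receiver unchanged. The step that follows in~\cite{czt} is single-letterization, which by Theorem~\ref{thm:no} cannot give a tight bound here.

Third, the result carries over to source coding. Suppose that the receiver knows only $S^n$ and estimates each $T_j$ under logarithmic loss. The expected loss per letter is at least $\frac1nH(T^n|M_2,S^n)$, which by Stein's lemma is at least $p-\theta^{(2)}_0$. The code of Appendix~\ref{app:ach} recovers individual bits $T_j$. Hence the minimum distortion at rates $(R_1,sp)$ is $(1-s)p+p\eta(\Lambda(R_1,s)+o(1))$, in the same limit. The argument also applies to the two variants, and in particular to two separate encoders with independent observations.

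\subsection{Testing Against Independence over Three Hops}
\begin{theorem}\label{thm:three}
Let $R_1>0$, $s\in(0,1)$ and $\varepsilon\in[0,1)$, and put $R_3=H(W)+(1-s)p+\sqrt\eta$. Then
\begin{equation}\label{eq:three}
\lim_{p\to0}\limsup_{\eta\to0}\left|\frac{H(S)+2+sp-\theta^{(3)}_\varepsilon(R_1,sp,R_3)}{p\eta}-\Lambda(R_1,s)\right|=0 .
\end{equation}
\end{theorem}
The proof is in Appendices~\ref{app:ach} and~\ref{app:three}. The labels make the second relay act like the receiver of the two-hop test. Wherever it does not know $T_j$, it must send both labels to preserve the evidence, and $R_3$ limits how often it can do so.

\subsection{Non-Existence of Finite-Letter Characterizations}
\begin{theorem}\label{thm:no}
Fix $\varepsilon\in[0,1)$. Regarded as functions of $p$, $\eta$ and the rates, neither $\theta^{(2)}_\varepsilon$ nor $\theta^{(3)}_\varepsilon$ has a finite-letter characterization. In particular, no such characterization covers all three-hop tests against independence with alphabet sizes $(2,4,64,20)$.
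\end{theorem}
\begin{IEEEproof}
Limits can be written with quantifiers over real variables. A characterization of either exponent would therefore give, through \eqref{eq:two} or \eqref{eq:three}, a characterization of $R\mapsto\Lambda(R,1/2)$. The set of points where this function is not differentiable would then be described by a formula as well. The maximum in \eqref{eq:Lambda} is attained at $b=\lfloor s/R_1\rfloor$, so this set is $\{1/(2b):b\ge1\}$. It is infinite and contains no interval, which contradicts Wilkie's theorem. The last claim holds because the source probabilities are polynomials in $p$ and $\eta$.
\end{IEEEproof}
The same proof applies to the two variants in Theorem~\ref{thm:two} and to the distortion--rate functions in the third remark.

\section{Converse Proof of Theorem~\ref{thm:two}}\label{sec:proof}
In this section and in Appendix~\ref{app:three}, we drop the superscript $n$ from sequences. For any conditional law $q$, Markov's inequality gives $\Pr\{q(V|V')>2^{\gamma}P_{V|V'}(V|V')\}\le2^{-\gamma}$. Consequently,
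\begin{equation}\label{eq:basic}
h(V|V',V'')\lesssim h(V|V'),\qquad h(M_k|V')\lesssim\log N_k,\qquad \ell(f(V))\lesssim\ell(V),
\end{equation}
where $\ell(V)=\log(P_V(V)/Q_V(V))$ and $f$ is any function. Next, suppose that $E$ is $\varepsilon$-achievable by decoders that see $V$. The null probability of accepting $\mathrm H_0$ while $\ell(V)<\gamma$ is at most $2^\gamma\beta_n$. Hence
\begin{equation}\label{eq:spectrum}
\Pr\{\ell(V)\ge nE-o(n)\}\ge1-\varepsilon-o(1).
\end{equation}

Both converses rest on the following statement about the first two encoders.

\begin{proposition}\label{prop:core}
Fix $p,\eta,s\in(0,1)$, $R_1>0$ and $\lambda\ge0$. Consider a sequence of encoders $(f_1,f_2)$ for the source \eqref{eq:source} with $\log N_1\le nR_1+o(n)$. Suppose that, with null probability bounded away from zero, both
\begin{align}
h(M_2|M_1,S,T)&\le np\eta\lambda+o(n),\label{eq:h1}\\
h(T|M_1,M_2,S)&\le np(1-s)+o(n)\label{eq:h2}
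\end{align}
hold. Then, for all positive integers $b$ and $k$,
\begin{equation}\label{eq:core}
(1+2^{k+2}b\eta)\lambda\ \ge\ 2bs-b(b+1)R_1-4b\sqrt p-\frac{36b(b+3)}{kp}.
\end{equation}
\end{proposition}

To deduce the converse, give $M_1$ to both the relay and the receiver. This covers all three networks in Theorem~\ref{thm:two}. Since $X$ is independent of $(S,T)$,
\[
\ell(M_1,M_2,S,T)=|\cI|-h(T|M_1,M_2,S)=h(M_2|M_1,S)-h(M_2|M_1,S,T).
\]
Suppose that $sp-p\eta\lambda$ is $\varepsilon$-achievable with $R_2=sp$. By \eqref{eq:basic} and \eqref{eq:spectrum}, we have $\lambda\ge0$ and the hypotheses of Proposition~\ref{prop:core} hold. Take $k=\lfloor\frac12\log(1/\eta)\rfloor$ in \eqref{eq:core}, let $\eta\to0$ and then $p\to0$, and maximize over $b$. This gives the converse part of \eqref{eq:two}.

We prove Proposition~\ref{prop:core} in three steps. A truncation turns \eqref{eq:h1} and \eqref{eq:h2} into entropy bounds. The first encoder is then replaced by a subspace. Finally, we apply an inequality for matroids to that subspace.

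\subsection{Truncation of the Source}
We identify $Y$ with $(\cI,U)$ and put $\Theta=(M_1,\cI,M_2)$. Note that $(\Theta,U)$ and $(M_1,Y)$ determine each other. Define
\[
g_1=h(M_2|M_1,\cI,\cE,U_{\cE^\rmc}),\qquad g_2=h(M_2|M_1,\cI,X+U),\qquad g_3=h(U_\cI|\Theta,U_{\cI^\rmc}).
\]
By independence, we may add $X$ to the conditioning in $g_1$, add $\cE$ in $g_2$, and add both in $g_3$, without changing their values. In $g_1$ and $g_2$ the conditioning then determines $(M_1,S,T)$. In $g_3$ it determines $(M_1,M_2,S)$ and makes $U_\cI$ equivalent to $T$. Thus \eqref{eq:basic} gives
\[
g_1,g_2\lesssim h(M_2|M_1,S,T),\qquad g_3\lesssim h(T|M_1,M_2,S).
\]

Only $g_1$ depends on $\cE$. Adding a position $j$ to $\cE$ changes $g_1$ by $1-h(U_j|\Theta,U_{(\cE\cup\{j\})^\rmc})$. The second moment of this change is bounded by an absolute constant, because $U_j$ is binary. By the Efron--Stein inequality, $\E\operatorname{Var}(g_1|X,Y)=O(n)$. Hence $\bar g_1:=\E[g_1|X,Y]$ satisfies $\bar g_1\lesssim g_1$.

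It follows that the event
\[
\bar g_1\le np\eta\lambda+o(n),\qquad g_2\le np\eta\lambda+o(n),\qquad g_3\le np(1-s)+o(n)
\]
has probability bounded away from zero. It depends only on $(X,Y)$. We condition on this event, which leaves the law of $\cE$ given $(X,Y)$ unchanged. For the rest of the section, expectations and entropies refer to the conditioned law $\tilde P$. Its density with respect to $P$ is bounded, so
\begin{equation}\label{eq:near}
H(U|M_1,\cI)\ge n-O(1),\quad H(X|Y)\ge n-O(1),\quad I(X;Y)=O(1),\quad D(\tilde P_\cI\|P_\cI)=O(1),
\end{equation}
and $\E|\cI|=np+o(n)$. We claim that
\begin{align}
H(U+\xi_\cE|\Theta,\cE)-H(U|\Theta)&\le np\eta\lambda+o(n),\label{eq:eE}\\
H(U+X|\Theta)-H(U|\Theta)&\le np\eta\lambda+o(n),\label{eq:eX}\\
H(U_\cI|\Theta,U_{\cI^\rmc})&\le np(1-s)+o(n).\label{eq:eI}
\end{align}
Entropy is at most cross-entropy, that is, $H(V|V')\le\E\,h(V|V')$. This gives \eqref{eq:eI} from the bound on $g_3$. Moreover,
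\begin{align*}
H(U|\Theta)&=H(U|M_1,\cI)-H(M_2|M_1,\cI),\\
H(U+X|\Theta)&\le n+\E g_2-H(M_2|M_1,\cI),
\end{align*}
which together with \eqref{eq:near} gives \eqref{eq:eX}. The same computation with $\E g_1=\E\bar g_1$ gives \eqref{eq:eE}.

\subsection{Replacing the First Encoder by a Subspace}
Inequality \eqref{eq:eX} says that adding $X$ barely increases the entropy of $U$ given $\Theta$. We show that a large subspace, almost independent of the requests, has the same property.

If each of $V_1,V_2$ determines $V_0$, then $H(V_0)+H(V_1,V_2)\le H(V_1)+H(V_2)$. For $\F^n$-valued $V,D,D'$, the choice $V_1=(V+D,D')$ and $V_2=(V+D',D)$ gives
\begin{equation}\label{eq:kv}
H(V+D+D')+H(V,D,D')\le H(V+D)+H(V+D')+H(D)+H(D').
\end{equation}
For independent variables, this is the Kaimanovich--Vershik inequality~\cite{kv}.

\subsubsection{Repeated sums}
Given $(M_1,Y)$, let $D_t$ be the sum of $2^t$ independent samples from the conditional law of $X$, for $0\le t\le k$. Then
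\begin{equation}\label{eq:weak}
I(D_t;Y|M_1)\le2^tI(X;Y|M_1)=O(1).
\end{equation}
Put $\gamma_t=H(U+D_t|\Theta)-H(U|\Theta)$. Apply \eqref{eq:kv}, conditionally on $\Theta$, to $U$ and two copies of $D_t$ that are independent given $(M_1,Y)$. This gives $\gamma_{t+1}\le2\gamma_t+2I(D_t;Y|M_1)$. By \eqref{eq:eX},
\begin{equation}\label{eq:gamma}
\gamma_t\le2^knp\eta\lambda+o(n),\qquad 0\le t\le k.
\end{equation}
The numbers $H(D_t|M_1,Y)$ are nondecreasing in $t$ and lie in $[0,n]$. Choose $t<k$ at which the increment is at most $n/k$. Let $D=D_t$, and let $D'$ be a copy that is independent of $D$ given $(M_1,Y)$. By \eqref{eq:near} and \eqref{eq:weak},
\begin{gather}
H(D+D'|M_1)\le H(D|M_1)+n/k+O(1),\qquad I(D;D'|M_1)=O(1),\label{eq:double}\\
H(D|M_1)\ge H(X|M_1,Y)\ge n(1-R_1)-o(n).\label{eq:large}
\end{gather}

\subsubsection{Removing the dependence}
We use the path construction from Tao's entropic Balog--Szemer\'edi--Gowers theorem~\cite{tao}. Conditionally on $M_1$, form a Markov chain $Y-C_0-C_1-C_2-C_3$ in which $C_0=D$ and each pair $(C_i,C_{i+1})$ has the law of $(D,D')$. Put $\Xi=(M_1,C_1,C_2)$. Then
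\begin{equation}\label{eq:xi}
I(\Xi;Y,D|M_1)=O(1),\qquad I(D;Y|\Xi)\le I(D;Y|M_1)=O(1).
\end{equation}
Each of $(C_0,C_3)$ and $(C_0+C_1,C_1+C_2,C_2+C_3)$ determines $C_0+C_3$. Together they determine $(C_0,\ldots,C_3)$, whose entropy given $M_1$ is $4H(D|M_1)-O(1)$. Hence \eqref{eq:double} gives
\[
H(C_0+C_3|M_1)\le H(D|M_1)+3n/k+O(1).
\]
Given $\Xi$, the variables $C_0$ and $C_3$ are independent, and each has entropy $H(D|M_1)-O(1)$. Their conditional laws are thus at average Ruzsa distance at most $3n/k+O(1)$.

Apply the polynomial Freiman--Ruzsa theorem for each value of $\Xi$. It gives a subspace $\cK=\cK(\Xi)$ at average distance at most $18n/k+O(1)$ from the conditional law of $D$. With $\pi$ denoting the quotient map modulo $\cK$, twice this distance is
\begin{equation}\label{eq:pfr}
2H(\pi D|\Xi)+\E\dim\cK-H(D|\Xi)\le36n/k+O(1).
\end{equation}
Substitute $H(\pi D|\Xi)\ge H(D|\Xi)-\E\dim\cK$, and use \eqref{eq:large} and \eqref{eq:xi}. The codimension $\rho=n-\dim\cK$ then satisfies
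\begin{equation}\label{eq:rho}
\E\rho\le nR_1+36n/k+o(n).
\end{equation}

\subsubsection{Entropy growth along subspaces}
For each value of $(\Theta,\Xi)$ and each subspace $\cV$, define
\[
\Gamma(\cV)=H(U+\xi_\cV)-H(U)=H(U\bmod\cV)+\dim\cV-H(U),
\]
where $U$ has its conditional law given that value. By \eqref{eq:xi}, $H(U|\Theta,\Xi)\ge H(U|\Theta)-O(1)$. Therefore \eqref{eq:eE} and \eqref{eq:eI} give
\begin{equation}\label{eq:GEI}
\E\Gamma(\cE)\le np\eta\lambda+o(n),\qquad \E\Gamma(\cI)\ge nps-o(n).
\end{equation}
To bound $\Gamma(\cK)$, note that
\begin{align*}
H(U+D|\Theta,\Xi)&\ge H(\pi U+\pi D|\Theta,\Xi)+H(D|U,\pi D,\Theta,\Xi)\\
&\ge H(\pi U|\Theta,\Xi)-2H(\pi D|\Xi)+H(D|\Xi)-O(1),
\end{align*}
where the last step uses \eqref{eq:xi}. Combining this with \eqref{eq:pfr} and \eqref{eq:gamma} yields
\begin{equation}\label{eq:GK}
\E\Gamma(\cK)\le2^knp\eta\lambda+36n/k+o(n).
\end{equation}

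\subsection{Reduction to an Inequality for Matroids}
Fix a value of $(\Theta,\Xi)$. The function $\Gamma$ is nondecreasing and satisfies $0\le\Gamma(\cV)\le\dim\cV$. By \eqref{eq:kv},
\[
\Gamma(\cV_0+\cV_1+\cV_2)+\Gamma(\cV_0)\le\Gamma(\cV_0+\cV_1)+\Gamma(\cV_0+\cV_2).
\]
In particular, $\Gamma$ is subadditive on subspaces and submodular on subsets of $[n]$. Let $\E_\cE$ denote the average over the erasures alone. Define $\sigma\in[0,1]^n$ by
\[
\sigma_j=1\quad(j\in\cI),\qquad \sigma_j=\E_\cE\big[\Gamma(\cE\cup\{j\})-\Gamma(\cE\setminus\{j\})\big]\quad(j\notin\cI).
\]
Submodularity gives
\[
\sum_{j\in\cE}\big[\Gamma(\cE)-\Gamma(\cE\setminus\{j\})\big]\le\Gamma(\cE),\qquad
\Gamma(\cJ)\le\Gamma(\cE)+\sum_{j\in\cJ\setminus\cE}\big[\Gamma(\cE\cup\{j\})-\Gamma(\cE)\big].
\]
Averaging over $\cE$, we obtain
\begin{equation}\label{eq:sigma}
\eta\,\sigma([n]\setminus\cI)\le\E_\cE\Gamma(\cE),\qquad \Gamma(\cJ)\le\E_\cE\Gamma(\cE)+\sigma(\cJ)\quad\text{for all }\cJ\subseteq[n].
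\end{equation}

The images of the unit vectors in $\F^n/\cK$ form a matroid on $[n]$ of rank $\rho$. Its closure $\cl(\cJ)$ is the set of positions whose images are spanned by those of $\cJ$. Hence
\[
\Gamma(\cI)\le\Gamma(\cl(\cJ))+|\cI\setminus\cl(\cJ)|\le\Gamma(\cJ)+\Gamma(\cK)+|\cI\setminus\cl(\cJ)|.
\]
With $\tau:=\Gamma(\cI)-\Gamma(\cK)-\E_\cE\Gamma(\cE)$, this and \eqref{eq:sigma} give
\begin{equation}\label{eq:cut}
\sigma(\cJ)+|\cI\setminus\cl(\cJ)|\ge\tau\qquad\text{for all }\cJ\subseteq[n].
\end{equation}
The integers in \eqref{eq:Lambda} come from the next lemma, which is proved in Appendix~\ref{app:matroid}.

\begin{lemma}\label{lem:matroid}
Fix a matroid on $[n]$ of rank $\rho$. Let $\cI$ contain each element independently with probability $p$. Let $\sigma\in[0,1]^n$ and a bounded real $\tau$ be jointly distributed with $\cI$ and satisfy \eqref{eq:cut}. Then, for every positive integer $b$,
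\[
\E\sigma([n]\setminus\cI)\ge2b\,\E\tau-b(b+1)p\rho-4bp^{3/2}n .
\]
\end{lemma}

Our matroid is determined by $\Xi$, but $\cI$ need not be i.i.d.\ given $\Xi$. By \eqref{eq:near} and \eqref{eq:xi}, its conditional law has average divergence $O(1)$ from $P_\cI$. Marton's inequality therefore provides a set $\cI'$ with law $P_\cI$, independent of $\Xi$, such that $\E|\cI\triangle\cI'|=O(\sqrt n)$. Condition \eqref{eq:cut} holds for $\cI'$ with $\tau-|\cI\triangle\cI'|$ in place of $\tau$.

Apply Lemma~\ref{lem:matroid} for each value of $\Xi$ and average. Using \eqref{eq:rho}--\eqref{eq:sigma}, dividing by $np$ and letting $n\to\infty$, we get
\[
\lambda\ge2b\Big(s-(2^k+1)\eta\lambda-\frac{36}{kp}\Big)-b(b+1)\Big(R_1+\frac{36}k\Big)-4b\sqrt p .
\]
This implies \eqref{eq:core} and proves Proposition~\ref{prop:core}.

\section{Discussion and Future Work}
Under the Markov condition, the exponent \eqref{eq:markov} has a simple form for any number of hops. Theorem~\ref{thm:no} shows that it has no finite-letter extension to general sources over three hops, even on fixed alphabets. For testing against conditional independence, two hops are enough. The reason is visible in the optimal codes. Long parity blocks save rate on the first hop, while short blocks are less exposed to erasures that the relay cannot see. Between two integer lengths, nothing improves on time sharing at order $p\eta$.

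The results have two restrictions. We determine the exponents, and their independence of $\varepsilon$, only in the rare-event limit, and we do not prove an exact strong converse at fixed $p$ and $\eta$. Our two-hop example also has a conditional-independence alternative, so Theorem~\ref{thm:no} makes no claim about two hops with the alternative $P_XP_YP_Z$. It would be interesting to remove these restrictions, and to find a single source whose exponent has infinitely many corners without any limit.

\appendix
\subsection{Achievability Proofs of Theorems~\ref{thm:two} and~\ref{thm:three}}\label{app:ach}
Since $\Lambda(R_1,s)=0$ for $R_1\ge s$, we may assume $R_1\le s$. Fix $s'\in(s,1)$ and put $b=\lfloor s'/R_1\rfloor$. Choose disjoint blocks in $[n]$, of which $\lfloor n((b+1)R_1-s')\rfloor$ have length $b$ and $\lfloor n(s'-bR_1)\rfloor$ have length $b+1$. There are at most $nR_1$ blocks, and they cover $ns'-O(1)$ positions. The number of ordered pairs of distinct positions in a common block is at most
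\[
nb(b-1)\big((b+1)R_1-s'\big)+nb(b+1)(s'-bR_1)=n\Lambda(R_1,s').
\]

The transmitter sends the parity of $X^n$ on every block. The relay sends the parity of $X^n+U^n$ on the first $\lfloor nsp\rfloor$ blocks that contain exactly one request, padding with zeros if there are too few. Take $p$ so small that $s'(1-p)^b>s$. Then there are enough such blocks with probability tending to one.

Call a request \emph{resolved} if the parity of its block is sent and the block contains no erasure. The set of resolved requests is a function of $S^n$, and $(M_2,S^n)$ determines $T_j$ on this set under $\mathrm H_0$. By a union bound over the ordered pairs above, its expected size satisfies
\[
\nu_n\ge nsp-np\eta\Lambda(R_1,s')-o(n).
\]
For the two-hop test,
\[
D(P_{M_2Z^n}\|Q_{M_2Z^n})=I(M_2;T^n|S^n)\ge\nu_n .
\]
Applying Stein's lemma to independent repetitions of this code gives $\theta^{(2)}_0\ge\nu_n/n$. We let $n\to\infty$, take the limits in \eqref{eq:two}, and let $s'\downarrow s$. If only the receiver gets $M_1$, the second encoder sends the parities of $U^n$, and the receiver adds those of $X^n$.

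For the three-hop test, the second relay forms a variable $\Omega$ consisting of:
\begin{itemize}
\item $S^n$ and the resolved bits $T_j$;
\item the label $L_j(T_j)$ at every unrequested or resolved position;
\item both labels at every unresolved request.
\end{itemize}
Counting bits gives
\[
H(\Omega)\le nH(W)+np-\nu_n,\qquad I(\Omega;W^n)\ge nH(W)-(np-\nu_n)=n(H(S)+2)+\nu_n .
\]
For small $\eta$ and large $n$, we have $H(\Omega)<nR_3$. Over many repetitions, the second relay describes the sequence of values of $\Omega$ if it is typical under $P$, and otherwise tells the receiver to reject $\mathrm H_0$. Under $\mathrm H_1$, the variable $\Omega$ is independent of $W^n$. Stein's lemma gives
\[
n\theta^{(3)}_0\ge D(P_{\Omega W^n}\|Q_\Omega P_{W^n})\ge I(\Omega;W^n),
\]
and we take the same limits as before.

\subsection{Proof of Lemma~\ref{lem:matroid}}\label{app:matroid}
The proof uses the principal partition of the matroid~\cite{fujishige} at integer parameters. We first pin a small random set, in the spirit of~\cite{montanari}, so that the partition is stable under the addition of $\cI$.

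Let $r(\cF)=\rho-\rk([n]\setminus\cF)$. This function is nondecreasing, supermodular and integer-valued. For an integer $a\ge1$ and a set $\cA$, put
\[
\Delta_a(\cF)=|\cF|-a\,r(\cF),\qquad \phi_a(\cA)=\min_{\cF\supseteq\cA}\Delta_a(\cF).
\]
Since $\Delta_a$ is submodular, the minimizers are closed under unions. Let $\cG_a(\cA)$ be the largest one. We need two properties.
\begin{enumerate}
\item[(i)] $\cG_a(\cA)$ is nondecreasing in $a$ and in $\cA$. To see this, let $a\le a'$ and $\cA\subseteq\cA'$, and write $\cG=\cG_a(\cA)$ and $\cG'=\cG_{a'}(\cA')$. We have $\Delta_a(\cG)\le\Delta_a(\cG\cap\cG')$. As $r$ is nondecreasing, the same holds with $a'$ in place of $a$. Submodularity then gives $\Delta_{a'}(\cG\cup\cG')\le\Delta_{a'}(\cG')$, so $\cG\subseteq\cG'$.
\item[(ii)] $\phi_a$ is nondecreasing, and $\phi_a(\cA\cup\{j\})\ge\phi_a(\cA)+1$ whenever $j\notin\cG_a(\cA)$. Indeed, no minimizer contains $j$, and $\Delta_a$ is integer-valued.
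\end{enumerate}

\subsubsection{Choice of the pinned set}
Put $m=2b$ and $\delta_a(\cA)=\E|\cG_a(\cA\cup\cI)|-|\cG_a(\cA)|$. Let $\cA_t$ be the union of $t$ independent copies of $\cI$. By (i), the numbers $\sum_{a=1}^m\E|\cG_a(\cA_t)|$ are nondecreasing in $t$, and they lie in $[0,mn]$. For some $0\le t<\lceil p^{-1/2}\rceil$, the increment from $t$ to $t+1$ is at most $mn\sqrt p$. Also $\E|\cA_t|\le n\sqrt p$. We may therefore fix a deterministic set $\cA$ with
\begin{equation}\label{eq:pin}
m|\cA|+\sum_{a=1}^m\delta_a(\cA)\le2mn\sqrt p .
\end{equation}
Write $\cG_0=\cA$, $\cG_a=\cG_a(\cA)$ for $1\le a\le m$, and $\cG_{m+1}=[n]$. These sets are nested. Let $\cL_a=\cG_a\setminus\cG_{a-1}$.

For $1\le a\le m$, the inequality $\Delta_a(\cG_a)\le\Delta_a(\cG_{a-1})$ says that $|\cL_a|\le a\,(r(\cG_a)-r(\cG_{a-1}))$. For integers $a$, we have $a(2b+1-a)\le b(b+1)$. Thus
\begin{equation}\label{eq:layers}
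\sum_{a=1}^m|\cG_a|=m|\cA|+\sum_{a=1}^m(2b+1-a)|\cL_a|\le m|\cA|+b(b+1)\rho .
\end{equation}

\subsubsection{An inequality for all sets}
Call $j\in\cI\setminus\cG_a$ \emph{$a$-exceptional} if $j\in\cG_a(\cA\cup(\cI\cap[j-1]))$. Let $e_a$ be the number of such elements. The event $j\in\cI$ is independent of $\cI\cap[j-1]$, so (i) gives
\begin{equation}\label{eq:exc}
\E e_a\le p\,\delta_a(\cA).
\end{equation}
Fix any $\cF\subseteq[n]$, which may depend on $\cI$. For $1\le a\le m$, put
\[
r_a(\cF)=r\big(\cG_a\cup(\cF\cap\cL_{a+1})\big)-r(\cG_a).
\]
Add the elements of $\cF\cap\cI\cap\cL_{a+1}$ to $\cA$ in increasing order. By (i) and (ii), each one that is not $a$-exceptional increases $\phi_a$ by at least one. The set $\cG_a\cup(\cF\cap\cL_{a+1})$ contains $\cA$ and all these elements. Therefore
\[
|\cF\cap\cL_{a+1}|-a\,r_a(\cF)=\Delta_a\big(\cG_a\cup(\cF\cap\cL_{a+1})\big)-\phi_a(\cA)\ge|\cF\cap\cI\cap\cL_{a+1}|-e_a .
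\]
Summing over $a$ gives $|\cF\setminus\cI|\ge\sum_{a=1}^m(a\,r_a(\cF)-e_a)$. Next, add $\cF$ to $\cG_a$ one layer at a time, in increasing order of the layers. Supermodularity gives $r(\cG_a\cup\cF)-r(\cG_a)\le\sum_{c=a}^mr_c(\cF)$. Hence
\begin{equation}\label{eq:allF}
|\cF\setminus\cI|\ge\sum_{a=1}^m\big[r(\cG_a\cup\cF)-r(\cG_a)-e_a\big].
\end{equation}

\subsubsection{Integration over level sets}
For $u\in(0,1]$, let $\cF_u=\{j:\sigma_j\ge u\}$. Choose a basis $\cJ_a$ of $[n]\setminus\cG_a$ greedily, in increasing order of $\sigma_j$. The elements outside $\cF_u$ are examined first, so
\[
|\cJ_a\cap\cF_u|=\rk(\cG_a^\rmc)-\rk(\cG_a^\rmc\setminus\cF_u)=r(\cG_a\cup\cF_u)-r(\cG_a).
\]
Apply \eqref{eq:allF} to $\cF_u$ and integrate over $u$. Since $\cl(\cJ_a)\supseteq\cG_a^\rmc$, condition \eqref{eq:cut} gives
\[
\sigma([n]\setminus\cI)\ge\sum_{a=1}^m\big[\sigma(\cJ_a)-e_a\big]\ge m\tau-\sum_{a=1}^m\big[|\cI\cap\cG_a|+e_a\big].
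\]
Taking expectations and using \eqref{eq:pin}--\eqref{eq:exc} proves the lemma.

\subsection{Converse Proof of Theorem~\ref{thm:three}}\label{app:three}
In this appendix, $H_S$ and $H_W$ denote the single-letter entropies of $S$ and $W$. Suppose that $H_S+2+sp-p\eta\lambda$ is $\varepsilon$-achievable at the stated rates. We may assume $\lambda\le\Lambda(R_1,s)$, since otherwise there is nothing to prove. Fix $s'\in(0,s)$. We verify the hypotheses of Proposition~\ref{prop:core} with $s'$ in place of $s$, for each $p$ and all sufficiently small $\eta$.

\subsubsection{The likelihood ratio}
The pair $(X,Y)$, and hence $M_2$, has the same law under both hypotheses. Under $\mathrm H_1$, $W$ is independent of $M_3$ and $(S,L)$ is independent of $M_2$. Under $\mathrm H_0$, $L$ is independent of $(M_2,S,T)$. So \eqref{eq:basic} gives
\begin{align*}
\ell(M_3,W)&=h(W)-h(W|M_3)+\ell(M_3)\\
&\lesssim h(W)-h(W|M_3)+\ell(M_2,S,L)\\
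&=h(W)-h(W|M_3)+h(M_2)-h(M_2|S)\\
&=h(S)+2n+h(M_2)-h(M_2|S,T)-\big[h(W|M_3)-h(T|M_2,S)\big].
\end{align*}
Here $h(S)+h(M_2)\lesssim n(H_S+sp)$ and $h(M_2|S,T)\ge0$. Also $h(T|M_2,S)=h(W|M_2,S,L)\lesssim h(W|M_3)$. By \eqref{eq:spectrum}, we have $\lambda\ge0$, and the event
\begin{equation}\label{eq:event}
h(M_2|S,T)\le np\eta\lambda+o(n),\qquad h(W|M_3)\le h(T|M_2,S)+np\eta\lambda+o(n)
\end{equation}
has probability bounded away from zero.

Condition the law of $(M_2,S,T,L)$ on this event, and compute entropies and expectations under the resulting law. Put $\delta=H(T|M_2,S,L)$. The divergence from the null law is $O(1)$, so its chain rule gives
\begin{equation}\label{eq:delta}
H(T|M_2,S)\le\E\,h(T|M_2,S)\le\delta+O(1),\qquad H(L|M_2,S)\ge4n-O(1).
\end{equation}
In particular, $I(T;L|M_2,S)=O(1)$, and \eqref{eq:event} gives $H(W|M_3)\le\delta+np\eta\lambda+o(n)$. Since the density is bounded, we also have $H(S,T)\ge n(H_S+p)-o(n)$.

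\subsubsection{The cost of uncertainty about $T$}
Given $(M_2,S,L)$, draw $q$ independent copies $T^{(1)},\ldots,T^{(q)}$ of $T$. Let $W^{(i)}$ be the value of $W$ formed from $(S,T^{(i)},L)$. Each pair $(W^{(i)},M_3)$ has the law of $(W,M_3)$, so
\begin{equation}\label{eq:up}
H(W^{(1)},\ldots,W^{(q)})\le nR_3+q(\delta+np\eta\lambda)+o(n).
\end{equation}
Let $\kappa$ be the number of positions at which the copies are not all equal. The variables $W^{(i)}$ reveal $S$, all the copies, and $n+\kappa$ of the $2n$ labels. We have
\begin{align*}
H(S,T^{(1)},\ldots,T^{(q)})&\ge H(S,T)+(q-1)\delta,\\
H(L|S,T^{(1)},\ldots,T^{(q)})&\ge H(L|M_2,S)-qI(T;L|M_2,S)\ge4n-O(1).
\end{align*}
The labels that are not revealed carry at most $2(n-\E\kappa)$ bits. Hence
\begin{equation}\label{eq:low}
H(W^{(1)},\ldots,W^{(q)})\ge nH_W+(q-1)\delta+2\E\kappa-o(n).
\end{equation}

With $H_{\mathrm b}$ the binary entropy function, define
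\[
\omega_q=\max_{0\le u\le1}\big\{H_{\mathrm b}(u)-1+u^q+(1-u)^q\big\}.
\]
The expression in braces is at most $H_{\mathrm b}(u)$ and at most $u^q+(1-u)^q$, so $\omega_q\to0$ as $q\to\infty$. Bounding $\delta$ by the sum of the conditional entropies of the bits $T_j$ gives $\delta\le\E\kappa+n\omega_q$. Together with \eqref{eq:up} and \eqref{eq:low}, this yields
\[
\delta\le n\big[(1-s)p+\sqrt\eta+qp\eta\lambda+2\omega_q\big]+o(n).
\]

Take $q=\lceil\eta^{-1/2}\rceil$. For small $\eta$ and large $n$, \eqref{eq:delta} now gives
\[
\E\,h(T|M_2,S)\le np\big(1-\tfrac12(s+s')\big).
\]
By Markov's inequality, $h(T|M_2,S)\le np(1-s')$ with conditional probability bounded away from zero. This inequality and the first one in \eqref{eq:event} therefore hold together with null probability bounded away from zero. By \eqref{eq:basic}, we may add $M_1$ to both conditionings at a cost of $o(n)$.

Proposition~\ref{prop:core} thus applies with $s'$. Take $k=\lfloor\frac12\log(1/\eta)\rfloor$ in \eqref{eq:core}, and let $\eta\to0$, $p\to0$ and $s'\uparrow s$, in this order. Maximizing over $b$ gives the converse part of \eqref{eq:three}.

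\end{document}
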